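# A nearly optimal cutting hyperplane method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a squared logarithm, the worst-case number of function and subgradient evaluations needed to solve pseudomonotone equilibrium problems on bounded polyhedra of unrestricted dimension. Suppose that the feasible set has Euclidean diameter at most $R$. Suppose also that the bifunction is convex and $M$-Lipschitz in its second variable, and $L$-Lipschitz in its first, with $L\ge M$. For small $\varepsilon$, a cutting hyperplane method with averaged cuts finds an $\varepsilon$-solution from $O(L^2M^2R^4\varepsilon^{-4})$ subgradients. We construct a polytope on which every randomized method using local information needs $\Omega(L^2M^2R^4\varepsilon^{-4}/\log^2(LR/\varepsilon))$ evaluations. At the cost of further logarithms, the polytope has polynomially many facets. Monotone problems need only $O(M^2R^2\varepsilon^{-2}\log^3(LR/\varepsilon))$ evaluations, so passing from monotonicity to pseudomonotonicity raises the exponent from 2 to 4. Bounds for general moduli of continuity are also given.

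## 1 Introduction

Equilibrium problems provide one formulation for convex programs, saddle point problems, variational inequalities and Nash games (see [1,2]). We study the problem EP$(f,C)$:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C,$$

where $f:C\times C\to\mathbb R$ vanishes on the diagonal. A point $x\in C$ is an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. All norms are Euclidean, and the standing assumptions are the following.

**(A.1)** $C\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $R$.

**(A.2)** $f(x,\cdot)$ is convex and $M$-Lipschitz on $C$ for every $x\in C$.

**(A.3)** $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for all $x,x',y\in C$, where $\omega$ is a concave increasing bijection of $[0,\infty)$.

Every continuous bifunction on $C\times C$ satisfies (A.3) for some $\omega$. The solution set $S$ is nonempty by Ky Fan's inequality [3].

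Much of the algorithmic work on EP$(f,C)$ aims to assume only continuity and pseudomonotonicity. Examples are the line search methods of [4] and the interior proximal cutting hyperplane method of Anh and Kim [5], which is our starting point. That method projects the iterate onto the intersection of a polyhedron $C$ with a halfspace containing $S$, as Solodov and Svaiter [6] did for variational inequalities. Its convergence theorem also assumes bounded subgradients. It gives no estimate of the work needed to reach a prescribed accuracy.

Such estimates are known in special cases. For convex minimization in high dimension, $\Theta((MR/\varepsilon)^2)$ subgradients are necessary and sufficient [7]. For pseudomonotone variational inequalities whose operator is Hölder continuous with exponent $a$, Dang and Lan [8] need $O(\varepsilon^{-2/a})$ evaluations. For Lipschitz operators with a Minty solution, there is a method polynomial in $n$ and $\log(1/\varepsilon)$ [9]. The last two results use the continuity of the operator. The subgradients of a continuous bifunction need not be continuous.

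In this article, we show that the complexity of pseudomonotone problems under (A.1)–(A.3) is governed by the product

$$Q(\varepsilon):=\Big(\frac{MR}{\varepsilon}\Big)^2\Big(\frac{R}{\omega^{-1}(\varepsilon)}\Big)^2 .$$

For sufficiently small $\varepsilon$, we prove the following.

1. A deterministic cutting hyperplane method needs $O(Q(\varepsilon/2))$ subgradients (Theorem 3.3). It uses projections, but no line search and no exact minimization of $f(x,\cdot)$.
2. If $\omega(t)\ge Mt$ near zero, then on a suitable polytope every randomized method with a local oracle needs $\Omega(Q(128\varepsilon))$ calls, up to a squared logarithm (Theorem 4.6).
3. If $f$ is monotone, the second factor of $Q$ can be replaced by the cube of its logarithm (Theorem 3.4).

We know of no earlier upper or lower bound of the order in 1 and 2 for this class of problems.

Several ingredients are known. Aggregating subgradients into a separating hyperplane is the idea behind combined relaxation and bundle methods [10,11], and our averaged cut is an accuracy certificate in the sense of [12]. Theorem 3.4 adapts the recursive regularization of [13,14]. The lower bound uses piecewise affine functions as in [7] and a chain of successively revealed variables as in [15]. Multiplying the length of a chain by the cost of one link is familiar from stochastic optimization [16].

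The main difficulty is to achieve this multiplication with exact information while keeping $f$ both pseudomonotone and continuous in $x$. We do so by building the feasible polytope from an error-correcting code. Its version with few facets uses local decoding of Reed–Muller codes (see [17]) and local consistency constraints as in [18].

Section 2 describes the oracle and the algorithm. Section 3 contains the upper bounds and Section 4 the lower bound. Section 5 compares them for Lipschitz and Hölder bifunctions.

## 2 The averaged cutting hyperplane algorithm

We write $\Pr_U$ for the projection onto a closed convex set $U$, and $\mathbb B(x,r)$ for the closed ball. The symbol $\partial_2f(x,y)$ denotes the subdifferential at $y$ of $f(x,\cdot)$, regarded as a function on $C$.

**Definition 2.1** The bifunction $f$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$.

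A point $x^*\in C$ is a *Minty solution* if $f(z,x^*)\le0$ for all $z\in C$.

Property (i) implies (ii). Under (ii), every point of $S$ is a Minty solution.

**Definition 2.2** An oracle is *local* if its reply at $(x,y)\in C\times C$ is the same for any two bifunctions that agree on a neighborhood of $(x,y)$ in $C\times C$. A *method* knows $C,M,R,\omega,\varepsilon$, learns about $f$ only by calling the oracle, and returns a point of $C$. Only oracle calls are counted.

By (A.2), $f(x,\cdot)$ has a convex $M$-Lipschitz extension to $\mathbb R^n$. Hence the shortest element of $\partial_2f(x,y)$ has norm at most $M$. The *first-order oracle* returns this element and the value $f(x,y)$, and it is local. Our algorithms call it only at points $(z,z)$. The lower bound allows every local oracle, even one that returns the whole germ of $f$ in both variables.

We recall the standard estimate for projected subgradient steps.

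**Lemma 2.3** *Let $U\subset\mathbb B(z^1,r)$ be closed and convex, with $z^1\in U$. Let $\|v^i\|\le\bar M$, and put*

$$z^{i+1}=\Pr{}_U(z^i-\gamma v^i),\qquad \gamma=\frac{r}{\bar M\sqrt W},\qquad i=1,\dots,W.$$

*Then*

$$\frac1W\sum_{i=1}^W\langle v^i,z^i-y\rangle\le\frac{\bar Mr}{\sqrt W}\qquad\forall y\in U.$$

*Proof.* Since the projection is nonexpansive,

$$2\gamma\langle v^i,z^i-y\rangle\le\|z^i-y\|^2-\|z^{i+1}-y\|^2+\gamma^2\bar M^2 .$$

Sum over $i$ and divide by $2\gamma W$. ∎

The algorithm collects subgradients in a small ball around the iterate and averages the corresponding cuts.

**Algorithm 2.4**

**Step 0.** Choose $x^0\in C$, $\delta\in(0,R]$ and a positive integer $W$. Set $k=0$.

**Step 1.** Put $U_k=C\cap\mathbb B(x^k,\delta)$ and $z^1=x^k$. For $i=1,\dots,W$, take $g^i\in\partial_2f(z^i,z^i)$ with $\|g^i\|\le M$, and compute

$$z^{i+1}=\Pr{}_{U_k}\Big(z^i-\frac{\delta}{M\sqrt W}\,g^i\Big).$$

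**Step 2.** (Averaged cut) Define

$$\varphi_k(y)=\frac1W\sum_{i=1}^W\langle g^i,z^i-y\rangle,\qquad H_k=\{y:\varphi_k(y)\ge0\},$$

and compute $x^{k+1}=\Pr_{C\cap H_k}(x^k)$.

**Step 3.** If $\|x^{k+1}-x^k\|\le\delta/2$, return $x^k$. Otherwise increase $k$ by one and repeat Step 1.

## 3 Convergence of the algorithm

We first show that the cut retains the solutions.

**Lemma 3.1** *If $x^*$ is a Minty solution, then $x^*\in C\cap H_k$ and*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^k\|^2. \tag{3.1}$$

*Proof.* The subgradient inequality gives $\langle g^i,x^*-z^i\rangle\le f(z^i,x^*)\le0$, so $\varphi_k(x^*)\ge0$. Inequality (3.1) is the usual property of the projection onto $C\cap H_k$. ∎

The next lemma shows that a short step certifies an approximate solution.

**Lemma 3.2** *If $\|x^{k+1}-x^k\|\le\delta/2$, then*

$$f(x^k,y)\ge-\frac{2MR}{\sqrt W}-\omega(\delta)\qquad\forall y\in C.$$

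*Proof.* Let $y\in C$ and $\tau=\delta/(2R)$. The point $v=(1-\tau)x^{k+1}+\tau y$ belongs to $U_k$. The function $\varphi_k$ is affine and $\varphi_k(x^{k+1})\ge0$, so Lemma 2.3 gives

$$\tau\varphi_k(y)\le\varphi_k(v)\le\frac{M\delta}{\sqrt W}.$$

Thus $\varphi_k(y)\le2MR/\sqrt W$. By (A.3) and the subgradient inequality,

$$f(x^k,y)\ge\frac1W\sum_{i=1}^W f(z^i,y)-\omega(\delta)\ge-\varphi_k(y)-\omega(\delta).\qquad∎$$

**Theorem 3.3** *Suppose that (A.1)–(A.3) hold and that $f$ is pseudomonotone, or merely has a Minty solution. Let $0<\varepsilon\le MR$ and*

$$\delta=\min\{R,\omega^{-1}(\varepsilon/2)\},\qquad W=\lceil(4MR/\varepsilon)^2\rceil .$$

*Then Algorithm 2.4 returns an $\varepsilon$-solution after at most $85\,(MR/\varepsilon)^2(R/\delta)^2$ subgradient evaluations.*

*Proof.* By (3.1), each iteration that does not stop decreases $\|x^k-x^*\|^2$ by more than $\delta^2/4$. There are therefore at most $4R^2/\delta^2+1\le5R^2/\delta^2$ iterations. Each uses $W\le17(MR/\varepsilon)^2$ subgradients. The returned point is an $\varepsilon$-solution by Lemma 3.2. ∎

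For convergence alone, $\omega$ need not be known. Let $f$ be pseudomonotone. After the $l$th stop, continue from $x^{k+1}$ with new parameters $\delta_l,W_l$, where $\delta_l\to0$ and $W_l\to\infty$. By Lemma 3.2 and continuity, the iterates have an accumulation point in $S$. By (3.1), the whole sequence converges to it.

Under monotonicity, the dependence on $\delta$ can be made logarithmic.

**Theorem 3.4** *Suppose that (A.1)–(A.3) hold and that $f$ is monotone. Let $\varepsilon,\delta$ be as in Theorem 3.3, and let $J=\lceil\log_2(R/\delta)\rceil$. Then a deterministic method finds an $\varepsilon$-solution with $O((J+1)^3(MR/\varepsilon)^2)$ subgradient evaluations.*

*Proof.* Put

$$r_j=2^{-j}R,\qquad \mu_j=\frac{\varepsilon}{4(J+1)Rr_j},\qquad W=\lceil(32(J+1)MR/\varepsilon)^2\rceil .$$

Choose $a^0\in C$. Given $a^0,\dots,a^j$, define

$$V_j=C\cap\mathbb B(a^j,r_j),\qquad \Phi_j(z)=\sum_{l=0}^j\mu_l(z-a^l).$$

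For $j<J$, run the iteration of Lemma 2.3 on $V_j$ from $a^j$. Use $r=r_j$, $\bar M=2M$ and $v^i=g^i+\Phi_j(z^i)$, with $g^i$ as in Step 1. Let $a^{j+1}\in V_j$ be the mean of $z^1,\dots,z^W$. The output is $a^J$, and the number of calls is $JW$.

For $z\in V_j$ and $l\le j$, we have $\|z-a^l\|\le r_l+\dots+r_j\le2r_l$. Hence

$$\|\Phi_j(z)\|\le\frac{\varepsilon}{2R}\le M\qquad\forall z\in V_j,\ j\le J, \tag{3.2}$$

which justifies the choice of $\bar M$. By Ky Fan's inequality, there is $p^j\in C$ with

$$f(p^j,y)+\langle\Phi_j(p^j),y-p^j\rangle\ge0\qquad\forall y\in C. \tag{3.3}$$

We prove by induction that $p^j\in V_j$. This holds for $j=0$, since $V_0=C$. Suppose that it holds for some $j<J$. Monotonicity and (3.3) give

$$\langle g^i,z^i-p^j\rangle\ge-f(z^i,p^j)\ge f(p^j,z^i)\ge-\langle\Phi_j(p^j),z^i-p^j\rangle .$$

Thus $\langle v^i,z^i-p^j\rangle\ge\mu_j\|z^i-p^j\|^2$. Averaging and using Lemma 2.3, we obtain

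$$\mu_j\|a^{j+1}-p^j\|^2\le\frac{2Mr_j}{\sqrt W}\le\mu_jr_{j+1}^2 .$$

Now add (3.3) for $j$ at $y=p^{j+1}$ to (3.3) for $j+1$ at $y=p^j$. Since $f$ and $\Phi_j$ are monotone, we get $\langle p^{j+1}-a^{j+1},p^j-p^{j+1}\rangle\ge0$. Therefore

$$\|p^{j+1}-a^{j+1}\|\le\|p^j-a^{j+1}\|\le r_{j+1},$$

and the induction is complete.

Finally, $r_J\le\delta$. So (A.3), (3.2) and (3.3) yield $f(a^J,y)\ge f(p^J,y)-\varepsilon/2\ge-\varepsilon$ for all $y\in C$. ∎

## 4 A lower bound for all local methods

The hard problem has $N$ blocks, each of which hides $m$ symbols. We will show that a method learns at most one symbol per call, with high probability.

The first lemma supplies weights that activate the blocks in order. We write $q_+$ for the coordinatewise positive part of $q$.

**Lemma 4.1** *There is a map $\nu:\mathbb R^N\to\mathbb R^N_+$ with $\|\nu(q)\|=1$ and the following properties.*

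*(i) $\langle\nu(q),q-q'\rangle\ge0$ implies $\langle\nu(q'),q'-q\rangle\le0$.*

*(ii) $\|\nu(q)-\nu(q')\|\le\sqrt2\,\|q_+-q'_+\|$.*

*(iii) If $q_b\le0$, then $\nu(q)$ is determined by $q_1,\dots,q_{b-1}$, and its coordinates after the $b$th vanish.*

*(iv) If $q_b\le0$ for some $b$, then $\langle\nu(q),q\rangle\le\sqrt N\ln N$.*

*Proof.* Put $S_0=0$ and

$$S_b=\sum_{j\le b}e^{-q_j},\qquad u_b=\min\{S_b,1\}-\min\{S_{b-1},1\},\qquad \nu(q)=u/\|u\| .$$

Let $k$ be the largest index in $\{1,\dots,N\}$ with $S_{k-1}<1$. Then $u_b=e^{-q_b}$ for $b<k$, $u_k=\lambda e^{-q_k}$ with $\lambda\in(0,1]$, and $u_b=0$ for $b>k$. Put $\theta=\sum_bu_b\le1$. If $\theta<1$, then $(k,\lambda)=(N,1)$.

(i) We show that either one of the two inner products is negative or both vanish. This assertion is symmetric in $q,q'$. We may therefore assume that $(k',\lambda',-\theta')\ge(k,\lambda,-\theta)$ lexicographically, where primes refer to $q'$.

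Then $\theta'\le\theta$. This is clear if $\theta=1$, and otherwise it follows from $(k',\lambda')=(k,\lambda)=(N,1)$. Consequently,

$$\sum_bu_be^{q_b-q'_b}=\sum_{b<k}e^{-q'_b}+\lambda e^{-q'_k}\le\theta'\le\sum_bu_b .$$

Since $e^t>1+t$ for $t\ne0$, we get $\langle u,q-q'\rangle<0$ unless $q_b=q'_b$ for all $b\le k$. In the latter case $u'=u$, because $k=N$ or $S_k\ge1$. Both inner products then vanish.

(iii) If $q_b\le0$, then $S_j\ge1$ for all $j\ge b$. This proves (iii), and also shows that $\nu(q)=\nu(q_+)$.

(ii) Any segment splits into finitely many pieces on which $k$ is constant and $u_k$ is either $e^{-q_k}$ or $1-S_{k-1}$ throughout. On such a piece, $\dot u_b=-u_b\dot q_b$ for $b<k$, and $\dot u_k$ is $-u_k\dot q_k$ or $\sum_{b<k}u_b\dot q_b$. Hence $\|\dot u\|\le\sqrt2\|u\|\|\dot q\|$, and so $\|\dot\nu\|\le\sqrt2\|\dot q\|$. Integrate from $q_+$ to $q'_+$.

(iv) Here $\theta=1$, so $\|u\|\ge N^{-1/2}$. Since $u_b\le e^{-q_b}$,

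$$\langle u,q\rangle\le\sum_{b\le k}u_b\ln(1/u_b)\le\ln N.\qquad∎$$

We next describe one block. Let $G$ be a finite alphabet, and let $I\supset\{1,\dots,m\}$ be a finite set of positions. By a *code* we mean a set $\mathcal C\subset G^I$ on which $s\mapsto(s_1,\dots,s_m)$ is a bijection onto $G^m$.

A block variable is $\xi=(t,z)$, where $t\in\mathbb R$ and $z=(z_i)_{i\in I}$ with $z_i\in\mathbb R^G$. We use the norm

$$\|\xi\|^2=t^2+\frac1m\sum_{j=1}^m\|z_j\|^2+\frac1{|I|}\sum_{i\in I}\|z_i\|^2, \tag{4.1}$$

which is the standard Euclidean norm after rescaling the coordinates. For $s\in\mathcal C$, let $\xi_s$ be the point with $t=1$ and with each $z_i$ the unit vector of the symbol $s_i$. Put

$$\rho_s(\xi)=\frac1{|I|}\sum_{i\in I}z_{i,s_i}.$$

In the norm (4.1), the functionals $t$ and $\rho_s$ are 1-Lipschitz, and $z_{j,s_j}$ is $\sqrt m$-Lipschitz for $j\le m$.

**Definition 4.2** A polyhedral cone $K$ is a *$\kappa$-cone* for $\mathcal C$ if it contains every $\xi_s$, and every $\xi=(t,z)\in K$ satisfies $z\ge0$, $\sum_{a\in G}z_{i,a}=t$ for all $i\in I$, and

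$$t-z_{j,s_j}\le\kappa\,(t-\rho_s(\xi))\qquad\forall s\in\mathcal C,\ j\le m. \tag{4.2}$$

Thus, inside $K$, one slowly varying functional controls $m$ rapidly varying ones. This is the source of the continuity of our bifunction in $x$.

**Lemma 4.3** *Let $m\ge1$ and $A\ge2$.*

*(i) There is a code with a 2-cone such that $|G|\ge A$, and $|I|,|G|$ are polynomially bounded in $m,A$.*

*(ii) For every integer $d\ge2$ with $2^d\ge m$, there is a code with $|G|\ge A$ and with a $d^2$-cone. This cone is a coordinate projection of a polyhedral cone whose numbers of variables and constraints are polynomially bounded in $m,d,A$.*

*Proof.* (i) Let $G$ be the smallest prime field with $|G|\ge\max\{2m,A\}$. Let $\mathcal C$ be the Reed–Solomon code of polynomials of degree less than $m$, evaluated at $2m$ distinct points. Let $K$ be generated by the points $\xi_s$.

Distinct codewords agree in fewer than half of the positions. For $\xi=\sum_{s'}\mu_{s'}\xi_{s'}$ with $\mu\ge0$, we therefore have

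$$t-\rho_s(\xi)\ge\tfrac12(t-\mu_s)\ge\tfrac12(t-z_{j,s_j}).$$

(ii) Put $\kappa=d^2$ and choose a prime $p\in(\kappa,2\kappa]$. Let $k$ be the least positive integer with $d^k\ge m$, so that $k\le d$. Take $I=\mathbb F_p^k$, for which $|I|\le(dm)^3$. Let $G$ be the smallest vector space over $\mathbb F_p$ with $|G|\ge A$.

Identify $1,\dots,m$ with distinct points of the grid $\{0,\dots,d-1\}^k$. The codewords are the $G$-valued polynomials of degree less than $d$ in each variable that vanish at the remaining grid points. By interpolation on the grid, they form a code.

Their total degree is less than $\kappa$. Lagrange interpolation along a line therefore gives fixed coefficients $c_1,\dots,c_\kappa\in\mathbb F_p$ such that

$$s_j=\sum_{\lambda=1}^\kappa c_\lambda s_{j+\lambda v}\qquad\forall s\in\mathcal C,\ j\le m,\ v\in I. \tag{4.3}$$

Let $K$ consist of all $(t,z)$ with the following property. For every $j\le m$ and $v\in I$, there is a nonnegative measure of mass $t$ on

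$$\Big\{(a_0,\dots,a_\kappa)\in G^{\kappa+1}:a_0=\sum_{\lambda\ge1}c_\lambda a_\lambda\Big\}$$

whose marginals are $z_j,z_{j+v},\dots,z_{j+\kappa v}$.

By (4.3), $K$ contains every $\xi_s$. Every position occurs as some $j+v$, so each $z_i$ is nonnegative with mass $t$. Again by (4.3), $a_0\ne s_j$ forces $a_\lambda\ne s_{j+\lambda v}$ for some $\lambda\ge1$. Hence

$$t-z_{j,s_j}\le\sum_{\lambda=1}^\kappa\big(t-z_{j+\lambda v,\,s_{j+\lambda v}}\big).$$

For each $\lambda$, the map $v\mapsto j+\lambda v$ is a bijection of $I$. Averaging over $v$ gives (4.2).

It remains to describe these measures economically. Consider the acyclic network with nodes $(\lambda,e)\in\{0,\dots,\kappa\}\times G$. It has an arc labeled $a$ from $(\lambda-1,e)$ to $(\lambda,e+c_\lambda a)$ for every $a\in G$. The admissible tuples correspond to the paths from $(0,0)$ to the last layer, with endpoint $(\kappa,a_0)$.

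Every nonnegative flow decomposes into paths, and all the marginals are sums of arc flows. Thus $m|I|$ flows, each on $\kappa|G|^2$ arcs, describe $K$. ∎

We now define the hard problems. Fix a $\kappa$-cone $K$ with $\kappa\ge2$, an integer $N\ge1$, and a number

$$\Lambda\ge4\sqrt N(\ln N+2). \tag{4.4}$$

Let $\psi(t)=\max_{i=0,\dots,N}(2it/N-i^2/N^2)$. On $[0,1]$, we have $t^2-1/(4N^2)\le\psi(t)\le t^2$. Define the polytope

$$C_0=\Big\{x=(\xi^1,\dots,\xi^N)\in K^N:\ t_b\le1\ \ \forall b,\quad\sum_{b}\psi(t_b)\le1\Big\},$$

where $\xi^b=(t_b,z^b)$. It contains every point of $K^N$ with $\sum_bt_b^2\le1$. On $C_0$, we have $\sum_bt_b^2\le5/4$ and $\|x\|^2\le3\sum_bt_b^2\le15/4$.

Put $\eta=1/(m\Lambda)$. For $s\in\mathcal C$ and $\xi\in K$, define

$$\alpha_s(\xi)=\frac t2-\kappa(t-\rho_s(\xi)),\qquad \beta_{s,j}(\xi)=2\kappa\Big(z_{j,s_j}-\frac t2\Big)-(m+1-j)\eta,$$

$$h_s=\min\{\alpha_s,\beta_{s,1},\dots,\beta_{s,m}\}.$$

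Given secret codewords $s^1,\dots,s^N$, put $h_b(x)=h_{s^b}(\xi^b)$, $q_b(x)=\Lambda h_b(x)-1$, and

$$f_0(x,y)=\langle\nu(q(x)),\,h(x)-h(y)\rangle. \tag{4.5}$$

The polytope $C_0$ does not depend on the secret codewords.

**Lemma 4.4** *The bifunction $f_0$ has the following properties on $C_0$.*

*(i) It vanishes on the diagonal and is pseudomonotone. Each $f_0(x,\cdot)$ is convex and $3\kappa\sqrt m$-Lipschitz.*

*(ii) $|f_0(x,y)-f_0(x',y)|\le\min\{8\kappa,\ (12\kappa^2\Lambda+3\kappa\sqrt m)\|x-x'\|\}$.*

*(iii) If $q_b(x)\le0$ for some $b$, then $\min_{y\in C_0}f_0(x,y)\le-1/4$.*

*Proof.* (i) We have $\Lambda f_0(x,y)=\langle\nu(q(x)),q(x)-q(y)\rangle$, so Lemma 4.1(i) gives pseudomonotonicity. Each $h_b$ is concave and $\nu\ge0$, which gives convexity. The function $\alpha_s$ is $2\kappa$-Lipschitz, and each $\beta_{s,j}$ is $3\kappa\sqrt m$-Lipschitz. The blocks are orthogonal, so the map $h:C_0\to\mathbb R^N$ is $3\kappa\sqrt m$-Lipschitz. The same holds for $f_0(x,\cdot)$, since $\|\nu\|\le1$.

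(ii) By (4.2), $z_{j,s_j}-t/2\ge\alpha_s$ on $K$. If $\alpha_s\ge1/\Lambda$, it follows that

$$\beta_{s,j}\ge2\kappa\alpha_s-1/\Lambda\ge\alpha_s\qquad\forall j,$$

so $h_s=\alpha_s$. If $\alpha_s<1/\Lambda$, then $h_s<1/\Lambda$ as well. In both cases,

$$(q_b(x))_+=\big(\Lambda\alpha_{s^b}(\xi^b)-1\big)_+ .$$

By Lemma 4.1(ii), the map $x\mapsto\nu(q(x))$ is therefore $2\sqrt2\kappa\Lambda$-Lipschitz. This constant contains no factor $\sqrt m$.

Moreover, $-\kappa t-1/\Lambda\le h_s\le t/2$ on $K$. Hence

$$\|h(x)\|\le\kappa\sqrt{5/4}+\sqrt N/\Lambda\le2\kappa,$$

and $|f_0|\le4\kappa$. This gives the first bound in (ii). The second follows from

$$|f_0(x,y)-f_0(x',y)|\le\|\nu(q(x))-\nu(q(x'))\|\,\|h(x)-h(y)\|+\|h(x)-h(x')\|.$$

(iii) Write $\nu=\nu(q(x))$, and take $y=(\nu_b\xi_{s^b})_{b\le N}\in C_0$. From the definitions,

$$h_s(t\xi_s)\ge t/2-1/\Lambda\qquad\forall t\ge0. \tag{4.6}$$

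Thus $q_b(y)\ge\Lambda\nu_b/2-2$. By Lemma 4.1(iv) and (4.4),

$$\Lambda f_0(x,y)\le\sqrt N\ln N-\frac\Lambda2+2\sqrt N\le-\frac\Lambda4.\qquad∎$$

The next lemma limits what the oracle reveals.

**Lemma 4.5** *Let $T=mN$ and $|G|\ge40\kappa m\Lambda T$. Choose $s^1,\dots,s^N$ independently and uniformly from $\mathcal C$. Suppose that a randomized method makes fewer than $T$ calls to a local oracle for $f_0$. Then, with probability at least $9/10$, its output $x$ has $q_b(x)<0$ for some $b$.*

*Proof.* List the symbols $s^b_j$, $j\le m$, as $\sigma_1,\dots,\sigma_T$, using the index $i=(b-1)m+j$. They are independent and uniform on $G$, and they determine the codewords. Say that $x\in C_0$ *misses* $i$ if

$$2\kappa z^b_{j,\sigma_i}<\eta .$$

The entries of $z^b_j$ are nonnegative with sum at most 1. Hence a point independent of $\sigma_i$ fails to miss $i$ with probability at most $2\kappa m\Lambda/|G|$.

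If $x$ misses $i$, then in block $b$ we have

$$\beta_{s^b,j}<-\kappa t_b-(m-j)\eta\le\min\{\alpha_{s^b},\beta_{s^b,j+1},\dots,\beta_{s^b,m}\}.$$

Therefore $h_b(x)=\min_{l\le j}\beta_{s^b,l}(\xi^b)$ and $q_b(x)<0$. By Lemma 4.1(iii), the blocks after the $b$th do not enter (4.5).

It follows that, on pairs of points that both miss $i$, the bifunction $f_0$ is determined by $\sigma_1,\dots,\sigma_i$. Missing $i$ is an open condition, so the reply of a local oracle at such a pair is also determined by these symbols.

Fix the random choices of the method. We may assume that it makes exactly $T-1$ calls. Regard its output as a final query $(x^T,y^T)$ with $y^T=x^T$.

Consider a simulated run in which the $i$th call is answered for the secret $(\sigma_1,\dots,\sigma_i,a,\dots,a)$, where $a\in G$ is fixed. Its $i$th query is independent of $\sigma_i$. Thus, except with probability at most

$$2T\cdot\frac{2\kappa m\Lambda}{|G|}\le\frac1{10},$$

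both points of the $i$th simulated query miss $i$, for every $i\le T$. On this event, induction on $i$ shows that the actual run coincides with the simulated one. The output then misses $T$, so $q_N(x^T)<0$. ∎

**Theorem 4.6** *Let $0<\varepsilon<MR$, and let $\kappa$ be either $2$ or $\lceil2\log_2(MR/\varepsilon)\rceil^2$. Put $E=64\kappa\varepsilon$ and $\delta=\omega^{-1}(E)$. Suppose that*

$$M\delta\le E\le MR/3,\qquad 96\kappa\delta\le R. \tag{4.7}$$

*Then there are a polytope $C$ and an integer*

$$T\ge\frac{c}{\kappa^4\ln^2(R/\delta)}\Big(\frac{MR}\varepsilon\Big)^2\Big(\frac R\delta\Big)^2,$$

*where $c>0$ is absolute, with the following properties.*

*(i) $C$ has nonempty interior, diameter at most $R$, and dimension polynomially bounded in $R/\delta$. For the second value of $\kappa$, its number of facets is also polynomially bounded in $R/\delta$.*

*(ii) For every local oracle and every randomized method making fewer than $T$ calls, there is a pseudomonotone $f$ on $C\times C$, satisfying (A.2) and (A.3), for which the method returns an $\varepsilon$-solution with probability at most $1/10$.*

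*Proof.* Put

$$m=\Big\lfloor\Big(\frac{MR}{3E}\Big)^2\Big\rfloor\ge1,\qquad \Lambda=\frac R{12\kappa\delta}\ge8 .$$

Let $N\ge1$ be the largest integer satisfying (4.4). Since $N+1\le\Lambda^2$ and $\ln\Lambda>2$, maximality gives $\Lambda<12\sqrt{2N}\ln\Lambda$. Hence $T=mN$ satisfies the stated bound.

Apply Lemma 4.3 with $A=40\kappa m\Lambda T$. Use part (i) for the first value of $\kappa$. For the second, use part (ii) with $d=\sqrt\kappa$, noting that $m\le(MR/\varepsilon)^2\le2^d$. By (4.7), the numbers $m,N,\kappa,A$ are polynomially bounded in $R/\delta$. Define

$$C=\frac R4\,C_0,\qquad f(x,y)=8\varepsilon f_0\Big(\frac{4x}R,\frac{4y}R\Big).$$

Since $C_0\subset\mathbb B(0,2)$, the diameter of $C$ is at most $R$.

By Lemma 4.4(i), $f$ is pseudomonotone. Each $f(x,\cdot)$ is convex, with Lipschitz constant at most $96\kappa\sqrt m\,\varepsilon/R\le M/2$. By Lemma 4.4(ii), $f(\cdot,y)$ has oscillation at most $E$ and Lipschitz constant at most

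$$\frac{384\kappa^2\Lambda\varepsilon}R+\frac M2=\frac E{2\delta}+\frac M2\le\frac E\delta .$$

Since $\omega$ is concave and increasing, $E\min\{1,t/\delta\}\le\omega(t)$. This proves (A.3).

By Lemmas 4.4(iii) and 4.5, the output $x$ satisfies $\min_yf(x,y)\le-2\varepsilon$ with probability at least $9/10$ when the codewords are random. The same is therefore true for some fixed choice of codewords.

To obtain polynomially many facets in the second case, replace $C_0$ by its lifting. The lifting has the flow variables of Lemma 4.3(ii), and variables $e_b$ subject to $\psi(t_b)\le e_b$ and $\sum_be_b\le1$. All these variables lie in $[0,1]$. Rescale them so that together they have norm at most $1/2$, and let $f_0$ ignore them. The lifted polytope still lies in $\mathbb B(0,2)$, and the proofs of Lemmas 4.4 and 4.5 are unchanged.

In both cases, we finally replace the ambient space by the linear span of $C$. Since $0\in C$, the interior of $C$ is then nonempty. ∎

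Theorem 3.3 uses only a Minty solution. In that larger class, the logarithm in the lower bound can be removed.

**Proposition 4.7** *Assume (4.7) with $\kappa=2$, and let $R\ge288\delta$. Replace "pseudomonotone" by "having a Minty solution", and "$\varepsilon$-solution" by "$(\varepsilon/4)$-solution". Then Theorem 4.6 holds with $T\ge c(MR/\varepsilon)^2(R/\delta)^2$.*

*Proof.* Keep $m$ and $\Lambda$, and take $N=\lfloor(\Lambda/12)^2\rfloor\ge1$. Replace $\nu$ by

$$\nu_b(q)=\tfrac14w_b(1-D_{b-1})_+,\qquad w_b=\min\{1,(1-q_b)_+\},\qquad D_b=\sum_{j\le b}w_j^2 .$$

This map depends only on $q_+$ and satisfies Lemma 4.1(iii). The sum of $w_b^2$ over the indices with $D_{b-1}<1$ is at most 2, so $\|\nu\|\le1$. For those indices, $|\dot D_{b-1}|\le2\|\dot q\|$ almost everywhere along a segment. Hence $\|\dot\nu\|\le\frac14(1+2\sqrt2)\|\dot q\|$, and Lemma 4.1(ii) holds. The convexity and continuity estimates of Lemma 4.4 therefore remain valid, and so does Lemma 4.5.

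Let $x^*=((6/\Lambda)\xi_{s^b})_{b\le N}\in C_0$. By (4.6), $q_b(x^*)\ge1$ for all $b$. Since $\nu_b(q)>0$ only when $q_b<1$, the point $x^*$ is a Minty solution.

If some $q_b(x)\le0$, then $D_N\ge1$, and

$$16\|\nu\|^2=\sum_b(D_b-D_{b-1})(1-D_{b-1})_+^2\ge\int_0^1(1-t)^2\,dt=\frac13 .$$

For $y=(\nu_b\xi_{s^b}/\|\nu\|)_{b\le N}$, inequality (4.6) gives

$$\Lambda f_0(x,y)\le\|\nu\|(3\sqrt N-\Lambda/2)\le-\Lambda/28 .$$

After scaling, $\min_yf(x,y)\le-2\varepsilon/7<-\varepsilon/4$. ∎

## 5 Complexity results

We apply the preceding theorems to $\omega(t)=Lt^a$, where $0<a\le1$. Let $\mathcal N(\varepsilon)$ be the least number of first-order oracle calls with which a randomized method finds an $\varepsilon$-solution with probability at least $1/2$. The method must do so for every problem in a given class satisfying (A.1)–(A.3), on polytopes of every dimension.

**Corollary 5.1** *Fix $M,R,L>0$ and $a\in(0,1]$, with $L\ge M$ if $a=1$. Put $X=MR/\varepsilon$ and $Y=LR^a/\varepsilon$. For all sufficiently small $\varepsilon$, the bounds in Table 1 hold up to factors depending only on $a$.*

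**Table 1 Bounds for $\mathcal N(\varepsilon)$**

| Class of bifunctions | Lower bound | Upper bound |
|---|---|---|
| Monotone | $X^2$ | $X^2\log^3Y$ |
| Pseudomonotone | $X^2Y^{2/a}/\log^2Y$ | $X^2Y^{2/a}$ |
| Having a Minty solution | $X^2Y^{2/a}$ | $X^2Y^{2/a}$ |

*Proof.* The upper bounds are Theorems 3.3 and 3.4. Since $\omega^{-1}(E)=(E/L)^{1/a}$, the hypotheses of Theorem 4.6 and Proposition 4.7 hold for small $\varepsilon$. Taking $\kappa=2$ gives the last two lower bounds.

The first lower bound is the classical one for convex minimization [7]. It also follows by taking $N=1$ in the proof of Theorem 4.6, since then $f_0(x,y)=h_1(x)-h_1(y)$ is monotone. ∎

Thus the optimal exponent of $1/\varepsilon$ is $2+2/a$ for pseudomonotone problems and 2 for monotone ones. The second value of $\kappa$ in Theorem 4.6 shows that the exponent $2+2/a$ already occurs on polytopes $\{x:Ax\le b\}$ whose numbers of variables and inequalities are polynomial in $1/\varepsilon$.

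The lower bound concerns the worst polytope of high dimension, and we do not prove it for a ball or a cube. It counts every evaluation of $f$, including those spent on line searches and convex subproblems. It does not apply when an entire function $f(x,\cdot)$, or an exact solution of a subproblem involving it, is charged as one call. The logarithmic gaps in the first two rows of Table 1 remain open.
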